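# Low-Rank Corrections Are Nearly Optimal Fast Quantization Transforms in a Random Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-adaptive transforms reduce quantization error, but they must be applied to every token, so methods such as TWIST keep them block diagonal. We ask what the best transform of a given cost can achieve. We work in the multiplicative noise model, with arbitrary positive definite weight and activation moments of order $d$, expressed in a uniformly random basis. For budgets $N$ between order $d$ and order $d^2/\log^2 d$, we determine the least error of any linear circuit with $N$ gates. The answer is tight up to a factor $1\pm\varepsilon$ in the error and a factor depending only on $\varepsilon$ in $N$. The upper bound holds in every basis and uses a low-rank correction of a multiple of the identity, followed by plane rotations. The lower bound allows any depth and any real coefficients.

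In the same setting, take isotropic weights and activation eigenvalues $i^{-\alpha}$. Blocks of size $g$ are then optimal up to a logarithmic factor when $1<\alpha<2$. When $\alpha>2$, their error has order $1/g$, while the optimum at equal cost has order $(g\log d)^{1-\alpha}+1/d$.

## 1 Introduction

An invertible change of basis leaves a matrix product unchanged but can greatly reduce the error of quantizing its factors. Under multiplicative quantization noise, the best choice is the WUSH transform (Chen et al., 2026). TWIST (Anonymous, 2027) brings WUSH into training. It also shows that, for linear regression with weight-only quantization, the error minimized by WUSH is the limiting excess loss.

The optimal transform is dense, and applying it costs as much as a square layer. TWIST therefore fits it on blocks of $g=128$ channels, and reports that the loss keeps improving as the blocks grow. This leaves open whether blocks are a good use of the budget. The known lower bound, $(\operatorname{tr}S)^2/d$ with $S$ the matrix of WUSH singular values, cannot decide this because it does not depend on cost.

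**Contribution.** We prove matching upper and lower bounds that do depend on cost. Their main term is

$$\frac1d\Bigg(\sum_{i\le k}s_i+\sqrt{\sum_{i>k}\lambda_i(M_W)\,\sum_{i>k}\lambda_i(M_X)}\Bigg)^2,$$

where $M_W,M_X$ are the weight and activation moments and the $s_i$ are the WUSH singular values. At $k=0$ this is the error of an equalizing rotation, and at $k=d$ it is the error of dense WUSH.

**Theoretical guarantees.** In a random basis, and for $d\lesssim N\lesssim d^2/\log^2d$, a budget of $N$ gates corresponds to $k\asymp N\log d/d$. A second term accounts for very strong outliers, whose directions must be stored more precisely. The lower bound (Theorem 1) holds for all circuits simultaneously, so both wiring and coefficients may be fitted to the layer. The construction (Theorem 2) is explicit.

**Results.** The consequences for block transforms, in the same noise model, are as follows.

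- *A few outliers.* A transform with $O(d)$ gates can beat every block-diagonal transform. With isotropic weights the largest possible factor is $d/g$. With general weights it is unbounded.
- *Power laws.* With isotropic weights and a random basis, blocks are near-optimal for spectral exponents in $(1,2)$ and polynomially suboptimal for exponents above $2$.
- *Flat spectra.* On some layers dense WUSH has arbitrarily small error, while no circuit with $o(d^2/\log d)$ gates improves on a rotation by more than a factor $1+o(1)$.

## 2 Related work

**Transforms for quantization.** Existing methods choose a cheap structure in advance. Examples are diagonal scalings (Xiao et al., 2023), Hadamard rotations (Ashkboos et al., 2024), Kronecker products (Sun et al., 2024) and blocks (Chen et al., 2026; Federici et al., 2026). The closest lower bounds are the WUSH optimality theorem and the nuclear-norm bound of Sao et al. (2026) for dithered quantization. Both concern unrestricted transforms. We know of no earlier bound for this objective that grows as the budget shrinks and covers all circuits.

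**Low-rank corrections.** Treating a leading eigenspace exactly and its complement by a scalar is a standard form of preconditioning (Frangella et al., 2023). Feinberg et al. (2023) prove bounds with a spectral tail term for low-rank versions of full-matrix AdaGrad. Our construction adapts this idea to two noncommuting moments. SVDQuant (Li et al., 2025) keeps a low-rank branch in high precision, whereas here every channel is quantized.

**Linear circuits.** Counting sign patterns to prove inapproximability goes back to Warren (1968). Frerix and Bruna (2019) show that approximating a generic orthogonal matrix takes at least order $d^2/\log d$ plane rotations. A good quantization transform need not approximate any particular matrix and may be arbitrarily ill-conditioned, so we cover resolvents of the transforms instead. The logarithmic saving in our construction uses the table method of Lupanov (1956); see also Liberty and Zucker (2009).

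## 3 Methodology

### 3.1 Background on the WUSH transform

Let $M_W=W^\top W$ and $M_X=X^\top X$ be positive definite of order $d\ge16$. A transform $T$ replaces the operands of $XW^\top$ by $XT^{-1}$ and $WT^\top$. Suppose that quantization multiplies each entry by one plus an independent centered noise, with a fixed variance for each operand. The expected squared output error is then a constant multiple of

$$\phi(T)=\sum_{i=1}^d (TM_WT^\top)_{ii}\,(T^{-\top}M_XT^{-1})_{ii}.$$

Let $S=\operatorname{diag}(s_1\ge\dots\ge s_d)$ contain the singular values of $M_W^{1/2}M_X^{1/2}$. The minimum of $\phi$ over invertible $T$ is $(\operatorname{tr}S)^2/d$ (Anonymous, 2027, Lemma E.1, Theorem E.3 and Remark E.4).

**Cost.** Only the map $x\mapsto T^{-\top}x$ has to run for each token. A *gate* computes $au+bv$, where $u,v$ are inputs or outputs of earlier gates and $a,b$ are real constants. The *cost* of $T$ is the least number of gates computing this map. Blocks of size $g$ cost at most $gd$.

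**Basis.** For orthogonal $Q$, let $\phi_Q$ denote the error for the pair $(QM_WQ^\top,QM_XQ^\top)$. This preserves both spectra and the relative position of the two moments. A *random basis* means that $Q$ is Haar distributed.

### 3.2 Our approach: Subspace-WUSH

Take a matrix $Z$ whose columns are leading eigenvectors of $M_W$ and $M_X$, possibly rounded.

1. On the column span of $Z$, apply the WUSH balancing step to the two compressed moments.
2. On the orthogonal complement, apply one scalar that balances the two remaining traces.
3. Equalize the diagonal of the transformed activation moment with at most $d-1$ plane rotations.

The result has the form

$$T^{-\top}=O\,(cI+ZCZ^\top),\tag{1}$$

where $O$ is the product of the rotations and $C$ is a small square matrix.

### 3.3 Theoretical guarantees

For positive semidefinite $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define the tail $t_M(j)=\sum_{i>j}\lambda_i$. Subscripts $W$ and $X$ refer to $M_W$ and $M_X$. Set

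$$F_j=\sum_{i\le j}s_i+\sqrt{t_W(j)\,t_X(j)},\qquad \mathcal E_0(k)=\max_{k\le j\le d}F_j .$$

The precision needed for strong outliers is described by a capped form of reverse water-filling. For real $k>0$, let

$$\Lambda_M(\theta)=\sum_i\log\min\{1+\lambda_i/\theta,\ d\},\qquad \theta_M(k)=\sup\{\theta>0:\Lambda_M(\theta)\ge k\},$$

with $\sup\emptyset=0$, and put $\omega_M(k)=k\,\theta_M(k)$. The cap appears because one real coefficient costs about as much as $\log d$ bits of a rounded matrix. The error law is

$$\boxed{\mathcal E(k)=\max\Big\{\mathcal E_0(k),\ \sqrt{\omega_W(k)\,\omega_X(k)}\Big\}.}$$

None of these quantities depends on $Q$.

The lower bound covers more than circuits. Say that a family $\mathcal L$ of $d\times d$ matrices has *size $N$* if it is a union of at most $d^{9N}$ images of polynomial maps $\mathbb R^{2N}\to\mathbb R^{d\times d}$ of degree at most $d^2$. This allows shared parameters, as in Kronecker products, and charges nothing for fixed dense factors.

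For $d\le N\le d^2$, circuits with at most $N$ gates form a family of size $N$. Indeed, there are at most $(N+d)^{2N+d}\le d^{9N}$ wirings. Each has $2N$ coefficients, and its matrix entries have degree at most $N$ in them.

**Theorem 1 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Fix $M_W,M_X\succ0$, a family $\mathcal L$ of size $N\ge d$, and an integer $k$ with $C_\varepsilon N\log d/d\le k\le d$. With probability at least $1-e^{-d}$ over Haar $Q$, every invertible $T$ with $T^{-\top}\in\mathcal L$ satisfies*

$$\phi_Q(T)\ge(1-\varepsilon)\,\mathcal E(k)^2/d.$$

**Theorem 2 (Construction).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $M_W,M_X\succ0$ and integers $1\le k\le d$, there are transforms of the form (1), with at most $C_\varepsilon k$ columns in $Z$, such that:*

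*(a) with exact eigenvectors, $\phi(T)\le(1+\varepsilon)\mathcal E_0(k)^2/d$ at cost at most $C_\varepsilon dk$;*

*(b) with rounded eigenvectors, $\phi(T)\le(1+\varepsilon)\mathcal E(k)^2/d$ at cost at most $C_\varepsilon(d+dk/\log d+k^2)$.*

Let $\mathrm{OPT}_Q(N)$ be the infimum of $\phi_Q$ over transforms of cost at most $N$. After enlarging $C_\varepsilon$, the theorems give, for $C_\varepsilon\log d\le k\le d/\log d$,

$$\boxed{\frac{1}{1+\varepsilon}\,\mathrm{OPT}_Q\Big(\frac{C_\varepsilon\, dk}{\log d}\Big)\ \le\ \frac{\mathcal E(k)^2}{d}\ \le\ \frac1{1-\varepsilon}\,\mathrm{OPT}_Q\Big(\frac{dk}{C_\varepsilon\log d}\Big).}$$

The left inequality holds for every $Q$, and the right one with probability at least $1-e^{-d}$. The same law therefore describes the worst basis. Version (a) needs only thin dense products and plane rotations, and gives up at most a factor $O_\varepsilon(\log d)$ in cost. Both theorems are proved in Appendix B.

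## 4 How far block transforms can be improved

Let $g<d$ divide $d$, and let $\phi_{\rm blk}$ be the least error of a block-diagonal transform with blocks of size $g$. It is attained by undamped blockwise WUSH.

**Proposition 3 (Blocks).** *If $M_W=I$, then in every basis and for every $0\le j\le d$,*

$$\frac{\operatorname{tr}M_X}{g}\le\phi_{\rm blk}\le\frac1g\Big(\sum_{i\le j}s_i+\sqrt{g\,t_X(j)}\Big)^2 .$$

*Proof.* Let $\Pi_B$ project onto block $B$. Then $\phi_{\rm blk}=g^{-1}\sum_B\|M_X^{1/2}\Pi_B\|_*^2$. The nuclear norm dominates the Frobenius norm, which gives the left side.

Write $M_X^{1/2}=\sum_{i\le j}s_iv_iv_i^\top+Y$, with $\|Y\|_F^2=t_X(j)$. Then

$$\|M_X^{1/2}\Pi_B\|_*\le\sum_{i\le j}s_i\|\Pi_Bv_i\|+\sqrt g\,\|Y\Pi_B\|_F.$$

The triangle inequality in $\ell_2$ over the blocks gives the right side. □

### 4.1 Outliers

Taking $j=d$ shows that, with isotropic weights, blocks lose at most a factor $d/g$ against dense WUSH. For $M_X=vv^\top+\eta I$ with $\|v\|=1$, the lower bound of Proposition 3 shows that the loss tends to $d/g$ as $\eta\to0$. On this layer, Subspace-WUSH with $Z=v$ attains the dense optimum exactly (Lemma B.4), using at most $4d$ gates.

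With anisotropic weights the loss is unbounded, however the channels are grouped. Take

$$u=(1,\dots,1),\qquad v=(d-1,-1,\dots,-1),\qquad M_W=uu^\top+\eta I,\qquad M_X=vv^\top+\eta I.$$

Every proper block has $|u_B^\top v_B|\ge1$, so Cauchy–Schwarz gives $\phi_{\rm blk}\ge1/g$. Since $u^\top v=0$, Lemma B.4 with $Z=[u,v]$ gives error tending to zero with $\eta$, at cost $O(d)$.

Outliers also explain the second term in $\mathcal E$. Let $M_W=I$, let $M_X$ tend to a projector of rank $r\le\sqrt d$, and take $k=\lfloor\frac12r\log d\rfloor$. Then $\mathcal E_0(k)^2\to r^2$. On the other hand, $\theta_X(k)\ge d^{-1/2}$ and $\omega_W(k)=k/(e^{k/d}-1)\ge d/2$, so $\mathcal E(k)^2\ge k\sqrt d/2$.

### 4.2 Power-law spectra

**Corollary 4.** *There is an absolute constant $C$ such that the following holds. Let $M_W=I$ and $\lambda_i(M_X)=i^{-\alpha}$, where $\alpha>1$ and $\alpha\ne2$. Let $C\le g\le d/(C\log^2d)$. With probability at least $1-e^{-d}$ over Haar $Q$,*

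$$\mathrm{OPT}_Q(gd)\asymp_\alpha(g\log d)^{1-\alpha}+1/d.$$

*In every basis, $\phi_{\rm blk}=O_\alpha(g^{1-\alpha})$ if $\alpha<2$, and $\phi_{\rm blk}\asymp_\alpha1/g$ if $\alpha>2$.*

*Proof.* Here $s_i=i^{-\alpha/2}$, and $F_j$ is nonincreasing by Cauchy–Schwarz. For $1\le k\le d/2$ we have $t_X(k)\asymp_\alpha k^{1-\alpha}$, so $\mathcal E_0(k)^2/d\asymp_\alpha k^{1-\alpha}+1/d$.

Also $\omega_W(k)\le d$, and

$$\Lambda_X(\theta)\le\int_0^\infty\log(1+x^{-\alpha}/\theta)\,dx=c_\alpha\theta^{-1/\alpha}.$$

Thus $\omega_X(k)=O_\alpha(k^{1-\alpha})$ and $\mathcal E(k)\asymp_\alpha\mathcal E_0(k)$. Apply Theorems 1 and 2(b) with $\varepsilon=1/2$, taking $k$ to be a large and a small constant multiple of $g\log d$, respectively. The block bounds follow from Proposition 3 with $j=g$. □

For $\alpha<2$, no transform of equal cost improves on blocks by more than $O_\alpha((\log d)^{\alpha-1})$. For $\alpha>2$, the best improvement has order $\min\{g^{\alpha-2}(\log d)^{\alpha-1},\,d/g\}$.

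### 4.3 Flat spectra and the training loss

**Flat spectra.** Suppose that the top $k$ eigenvalues of each moment carry at most an $\varepsilon$ fraction of its trace. Then $F_k\ge(1-\varepsilon)F_0$, and Theorem 1 bounds the error below by $(1-\varepsilon)^3F_0^2/d$. Plane rotations alone attain $F_0^2/d$.

For example, take complementary projectors of rank $d/2$ and add $\eta I$ to each. We may use $k=\lfloor\varepsilon d/2\rfloor$. For large $d$ and a random basis, the bound then covers all circuits with $c_\varepsilon d^2/\log d$ gates. Here $F_0^2/d\ge d/4$, while the dense WUSH error tends to zero with $\eta$.

**Training loss.** Consider the regression setting of Theorem E.8 of Anonymous (2027), with target $W_*$ of full column rank and input moment $\Sigma_X\succ0$. Under its assumptions, with weight-only noise of variance $\sigma_W^2$ and decreasing steps, the excess loss of a frozen transform converges to $\sigma_W^2\phi(T)$ for the pair $(W_*^\top W_*,\Sigma_X)$. Our bounds therefore also describe the lowest such limit at each cost.

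## 5 Conclusion

In a random basis and under multiplicative noise, a fast transform can exploit a limited number of leading directions and sees the rest of each moment essentially through its trace. Subspace-WUSH attains this limit, up to a constant factor in cost for budgets from order $d$ to order $d^2/\log^2d$.

The lower bound does not apply to a basis that is already favorable, for example because of axis-aligned outliers or a fitted rotation folded into an earlier layer. We count exact arithmetic operations rather than GPU time, the constants $C_\varepsilon$ are large, and we have run no experiments. Two questions remain: whether the $k^2$ term in Theorem 2(b) can be removed, and how much a low-rank correction adds to TWIST on trained models.

## References

Anonymous. Data-adaptive transforms can improve the accuracy of quantization-aware training. Under review at ICLR, 2027.

S. Ashkboos et al. QuaRot: Outlier-free 4-bit inference in rotated LLMs. *NeurIPS*, 2024.

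R. B. Bendel and M. R. Mickey. Population correlation matrices for sampling experiments. *Communications in Statistics – Simulation and Computation*, 1978.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

J. Chen, V. Egiazarian, R. L. Castro, T. Hoefler, and D. Alistarh. WUSH: Near-optimal adaptive transforms for LLM quantization. *ICML*, 2026.

M. Federici, B. van Breugel, P. Whatmough, and M. Nagel. Dissecting quantization error: A concentration-alignment perspective. arXiv:2603.04359, 2026.

V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. *NeurIPS*, 2023.

Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 2023.

T. Frerix and J. Bruna. Approximating orthogonal matrices with effective Givens factorization. *ICML*, 2019.

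P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

M. Li et al. SVDQuant: Absorbing outliers by low-rank components for 4-bit diffusion models. *ICLR*, 2025.

E. Liberty and S. W. Zucker. The mailman algorithm: A note on matrix–vector multiplication. *Information Processing Letters*, 2009.

O. B. Lupanov. On rectifier and contact-rectifier circuits. *Doklady Akademii Nauk SSSR*, 1956.

P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.

Y. Sun et al. FlatQuant: Flatness matters for LLM quantization. arXiv:2410.09426, 2024.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

G. Xiao et al. SmoothQuant: Accurate and efficient post-training quantization for large language models. *ICML*, 2023.

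## A Notation and elementary facts

Logarithms are natural unless marked. Eigenvalues and singular values with index above $d$ are zero, so $F_j=\operatorname{tr}S$ for $j\ge d$. We write $\|Y\|_{(r)}$ for the sum of the $r$ largest singular values of $Y$, and $\|Y\|_*$ for the sum of all of them. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$.

We use Cauchy–Schwarz in the form

$$\sqrt{ab}+\sqrt{a'b'}\le\sqrt{(a+a')(b+b')}.\tag{2}$$

For a projector $E$, put $Y(E)=M_W^{1/2}EM_X^{1/2}$. Then

$$\|Y(E)\|_{(r)}^2\le\|EM_WE\|_{(r)}\,\|EM_XE\|_{(r)}.\tag{3}$$

To see this, write $\|Y(E)\|_{(r)}$ as the maximum of $\operatorname{tr}(U^\top Y(E)V)$ over $U,V$ with $\min(r,d)$ orthonormal columns. The trace is at most $\|EM_W^{1/2}U\|_F\|EM_X^{1/2}V\|_F$, and $\|EM^{1/2}U\|_F^2\le\|EME\|_{(r)}$.

By continuity, $\Lambda_M(\theta_M(k))=k$ whenever $\theta_M(k)>0$.

**Lemma A.1.** *For $M\succeq0$, real $k>0$ and an integer $j\ge k$, we have $t_M(j)\le e^{k/j}\omega_M(k)$.*

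*Proof.* Let $\theta=\theta_M(k)$. If $\theta=0$, then $\operatorname{rank}(M)\log d<k$, so $t_M(j)=0$.

Otherwise, the terms of $\Lambda_M(\theta)$ are nonincreasing and sum to $k$. Each term with $i>j$ is at most $k/j\le1<\log d$. It is therefore uncapped, and $1+\lambda_i/\theta\le e^{k/j}$. The inequality $x\le(1+x)\log(1+x)$ gives $\lambda_i\le e^{k/j}\theta\log(1+\lambda_i/\theta)$. Sum over $i>j$. □

## B Theoretical analysis

### B.1 Lower bound for the quantization error

We first show that a fixed contraction is very unlikely to avoid a randomly rotated moment. A covering argument extends this to the resolvents of all fast transforms. Two resolvents then suffice to control a transform, whatever its condition number.

**Lemma B.1 (Lower tail).** *Let $1/\delta$ be a positive integer and $0\preceq K\preceq I$. Let $M\succeq0$ have eigenvalues $\mu_i$, let $\theta>0$, and put $k=\sum_i\log(1+\mu_i/\theta)$. For Haar $Q$,*

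$$\Pr\Big[\operatorname{tr}(KQMQ^\top)<\big(\tfrac1d\operatorname{tr}K-2\delta\big)k\theta\Big]\le e^{-\delta^2dk/2}.$$

*Proof.* Put $\kappa=\operatorname{tr}K/d$. We may assume that $\kappa>2\delta$ and that $M$ is diagonal. The trace is then $\Xi=\sum_i\mu_iq_i^\top Kq_i$, where the $q_i$ are the columns of $Q$.

Divide the indices into $1/\delta$ groups, each of size at most $\lceil\delta d\rceil$. Condition on the columns that precede $q_i$ in its own group. There are fewer than $\delta d$ of them, and $q_i$ is uniform on the unit sphere of their orthogonal complement. The compression of $K$ to this complement has eigenvalues $\kappa_a\in[0,1]$ with $\sum_a\kappa_a\ge(\kappa-\delta)d$.

Let $z$ be standard Gaussian on the complement. Its direction is uniform and independent of its length, and $\mathbb E\|z\|^2\le d$. Jensen's inequality over the length gives, conditionally and for $u\ge0$,

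$$\mathbb E e^{-uq_i^\top Kq_i}\le\mathbb Ee^{-uz^\top Kz/d}=\prod_a(1+2u\kappa_a/d)^{-1/2}\le(1+2u/d)^{-(\kappa-\delta)d/2}.$$

The last step uses $\log(1+\kappa_ax)\ge\kappa_a\log(1+x)$.

Take $u=d\mu_i/(2\theta)$ and iterate within a group $G$. Writing $\Xi_G$ and $k_G$ for its contributions to $\Xi$ and $k$, we obtain

$$\mathbb Ee^{-d\Xi_G/(2\theta)}\le e^{-(\kappa-\delta)dk_G/2}.$$

Hölder's inequality across the groups yields $\mathbb Ee^{-\delta d\Xi/(2\theta)}\le e^{-\delta(\kappa-\delta)dk/2}$. Markov's inequality completes the proof. □

**Lemma B.2 (Covering resolvents).** *Let $\mathcal L$ have size $N\ge d$, and let $1/\delta$ be a positive integer. The set*

$$\mathcal R=\{(I+L^\top D^2L)^{-1}:L\in\mathcal L,\ D\text{ real diagonal}\}$$

*has a $\delta/(2d)$-net in operator norm, contained in $\mathcal R$, with at most $\exp(c_0N\log(d/\delta))$ elements. Here $c_0$ is an absolute constant.*

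*Proof.* We use the following form of Warren's theorem (Goldberg and Jerrum, 1995, Corollary 2.1). If $m\ge p$, then $m$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta m/p)^p$ sign vectors in $\{-,0,+\}^m$. In particular, $(8e\Delta m)^p$ is an upper bound for every $m\ge1$.

Fix one polynomial piece of $\mathcal L$. Including $D$, it has $p\le3N$ parameters. By Cramer's rule, the resolvent entries are $f_{ab}/f_0\in[-1,1]$, where $f_0\ge1$ and all polynomials have degree at most $4d^3$.

Put $\eta=\delta/(2d^2)$. Consider the polynomials $f_{ab}-j\eta f_0$ for integers $|j|\le1/\eta$. There are at most $5d^4/\delta$ of them. Two parameter vectors with the same sign vector give resolvents whose entries differ by at most $\eta$, and whose distance in operator norm is at most $d\eta$. Choose one representative for each sign vector on each of the at most $d^{9N}$ pieces. □

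**Proposition B.3 (Uniform trace bound).** *Let $\mathcal L$ have size $N\ge d$, let $1/\nu\ge5$ be an integer, and put $\delta=\nu^2$. Fix $M_1,M_2\succeq0$ and real $k>0$. Except with probability $2\exp(c_0N\log(d/\delta)-\delta^2dk/2)$, every invertible $P=L^\top D^2L$ with $L\in\mathcal L$ and $D$ diagonal satisfies*

$$\sqrt{\operatorname{tr}(P^{-1}QM_1Q^\top)\operatorname{tr}(PQM_2Q^\top)}\ge(1-4\nu)\sqrt{\omega_{M_1}(k)\,\omega_{M_2}(k)}.$$

*Proof. From the net to all resolvents.* Write $\theta_a=\theta_{M_a}(k)$ and $\omega_a=k\theta_a$ for $a=1,2$. We may assume both are positive. Cap the eigenvalues of $M_a$ at $(d-1)\theta_a$ to obtain $\bar M_a\preceq M_a$. Its eigenvalues $\mu_i$ satisfy $\sum_i\log(1+\mu_i/\theta_a)=k$. The inequality $x\le(1+x)\log(1+x)$ also gives $\operatorname{tr}\bar M_a\le d\omega_a$.

For each $R$ in the net, apply Lemma B.1 to $(R,\bar M_1)$ and to $(I-R,\bar M_2)$, and take a union bound. Moving from a net point to a nearby resolvent changes the trace against $Q\bar M_aQ^\top$ by at most $\delta\omega_a/2$. It changes the normalized trace by at most $\delta/2$. Hence every $R\in\mathcal R$ satisfies

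$$\begin{aligned}\operatorname{tr}(RQM_1Q^\top)&\ge\big(\tfrac1d\operatorname{tr}R-3\delta\big)\omega_1,\\ \operatorname{tr}((I-R)QM_2Q^\top)&\ge\big(\tfrac1d\operatorname{tr}(I-R)-3\delta\big)\omega_2.\end{aligned}\tag{4}$$

*Choosing two resolvents.* Given $P$, each $R_u=(I+uP)^{-1}$ with $u>0$ belongs to $\mathcal R$. By continuity, there are $u,v>0$ with

$$\tfrac1d\operatorname{tr}R_u=\tfrac1d\operatorname{tr}(I-R_v)=\nu.$$

We have $P^{-1}\succeq uR_u$ and $P\succeq v^{-1}(I-R_v)$. Put $z=\sqrt{v/u}$. By (4), the square root in the statement is at least

$$(\nu/z)(1-3\nu)\sqrt{\omega_1\omega_2}.$$

*Comparing their scales.* For an eigenvalue $p$ of $P$, put $x=1/(up)$ and $y=vp$. Then $xy=z^2$ and

$$\frac{x}{1+x}+\frac y{1+y}=1-\frac{1-z^2}{(1+x)(1+y)}.$$

The left side has average $2\nu<1$ over the eigenvalues, so $z<1$. Since $(1+x)(1+y)\ge(1+z)^2$, averaging gives $\nu\ge z/(1+z)$. Therefore $\nu/z\ge1/(1+z)\ge1-\nu$. Finally, $(1-\nu)(1-3\nu)\ge1-4\nu$. □

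**Proof of Theorem 1.** Let $\nu=1/\lceil10/\varepsilon\rceil$ and $\delta=\nu^2$. Taking $C_\varepsilon$ large ensures $k\ge1/\nu$. Write $M^Q=QMQ^\top$.

*Reduction to traces.* Given $T$, put $L=T^{-\top}$. Let $a_i$ and $b_i$ be the diagonal entries of $TM_W^QT^\top$ and $LM_X^QL^\top$. Set $D_{ii}^2=\sqrt{a_i/b_i}$ and $P=L^\top D^2L$. Both $\operatorname{tr}(P^{-1}M_W^Q)$ and $\operatorname{tr}(PM_X^Q)$ equal $\sum_i\sqrt{a_ib_i}$. Thus

$$d\,\phi_Q(T)\ge\operatorname{tr}(P^{-1}M_W^Q)\operatorname{tr}(PM_X^Q).\tag{5}$$

Proposition B.3, applied to $(M_W,M_X)$ with parameter $k$, gives

$$\sqrt{d\,\phi_Q(T)}\ge(1-4\nu)\sqrt{\omega_W(k)\,\omega_X(k)}.$$

*Separating the leading singular values.* Fix $j\in\{k,\dots,d\}$. Put $r=\lceil\nu k\rceil$ and $h=j-r\ge(1-2\nu)j$. Take a singular value decomposition $M_W^{1/2}M_X^{1/2}=\sum_is_iy_iz_i^\top$, and define

$$A=M_W^{1/2}\Big(\sum_{i\le h}y_iy_i^\top\Big)M_W^{1/2},\qquad B=M_X^{1/2}\Big(\sum_{i\le h}z_iz_i^\top\Big)M_X^{1/2}.$$

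Since $s_i=\langle P^{-1/2}QM_W^{1/2}y_i,\ P^{1/2}QM_X^{1/2}z_i\rangle$, Cauchy–Schwarz gives

$$\sqrt{\operatorname{tr}(P^{-1}A^Q)\operatorname{tr}(PB^Q)}\ge\sum_{i\le h}s_i\ge(1-2\nu)\sum_{i\le j}s_i.\tag{6}$$

*The remainders.* The matrices $M_1=M_W-A$ and $M_2=M_X-B$ are positive semidefinite and do not depend on $Q$. Since $A$ has rank $h$, Weyl's inequality gives $t_{M_1}(r)\ge t_W(j)$. Lemma A.1 then gives $\omega_{M_1}(\nu^2k)\ge e^{-\nu}t_W(j)$, and likewise for $M_2$. Proposition B.3 with parameter $\nu^2k$ yields

$$\sqrt{\operatorname{tr}(P^{-1}M_1^Q)\operatorname{tr}(PM_2^Q)}\ge(1-5\nu)\sqrt{t_W(j)\,t_X(j)}.\tag{7}$$

Combining (5), (6) and (7) by (2) gives $\sqrt{d\,\phi_Q(T)}\ge(1-5\nu)F_j$.

*Probability.* We used Proposition B.3 at most $d+1$ times. The total failure probability is at most

$$2(d+1)\exp\big(c_0N\log(d/\delta)-\nu^6dk/2\big).$$

This is at most $e^{-d}$ for large $C_\varepsilon$, because $dk\ge C_\varepsilon N\log d$ and $N\ge d$. Finally, $(1-5\nu)^2\ge1-\varepsilon$. □

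### B.2 Construction of fast transforms

**Lemma B.4 (Error of Subspace-WUSH).** *Let $\Pi$ project onto the column span $V$ of any matrix $Z$. There is a transform of the form (1) with $\phi(T)=G(\Pi)^2/d$, where*

$$G(\Pi)=\|Y(\Pi)\|_*+\sqrt{\operatorname{tr}(\Pi^\perp M_W)\operatorname{tr}(\Pi^\perp M_X)}.$$

*Proof.* Let $A,B$ be the compressions of $M_W,M_X$ to $V$, and set

$$P_V=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}.$$

Then $\operatorname{tr}(P_V^{-1}A)=\operatorname{tr}(P_VB)=\|A^{1/2}B^{1/2}\|_*$. This equals $\|Y(\Pi)\|_*$, by polar decomposition of the restrictions of $M_W^{1/2}$ and $M_X^{1/2}$ to $V$.

Let $P=P_V\oplus c^2I_{V^\perp}$, where $c>0$ and $c^4=\operatorname{tr}(\Pi^\perp M_W)/\operatorname{tr}(\Pi^\perp M_X)$. If $V=\mathbb R^d$, take $c=1$. Then

$$\operatorname{tr}(P^{-1}M_W)=\operatorname{tr}(PM_X)=G(\Pi).$$

The symmetric matrix $P^{1/2}-cI$ has range in $V$, so it equals $ZCZ^\top$ for some $C$.

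Next equalize the diagonal of $P^{1/2}M_XP^{1/2}$, following Bendel and Mickey (1978). Choose one diagonal entry above the mean and one below it. A quarter turn in their plane swaps them, so some intermediate angle makes one equal to the mean. At most $d-1$ such steps make the diagonal constant. Let $O$ be their product and set $T^{-\top}=OP^{1/2}$. Then $\phi(T)=\operatorname{tr}(P^{-1}M_W)\operatorname{tr}(PM_X)/d$. □

**Lemma B.5 (Approximate eigenvectors).** *Let $\nu>0$, and let $j\ge1$ and $H\ge j+2j/\nu$ be integers. For $i\le\min(H,d)$, let $\tilde u_i$ approximate the $i$th vector $u_i$ of an ordered orthonormal eigenbasis of $M_W$, and put*

$$\xi_W=\sum_{i\le \min(H,d)}\lambda_i(M_W)\|u_i-\tilde u_i\|^2.$$

*Define $\tilde v_i$ and $\xi_X$ in the same way for $M_X$. If $\Pi$ projects onto the span of all the $\tilde u_i$ and $\tilde v_i$, then*

$$G(\Pi)\le\sum_{i\le2j}s_i+\sqrt{\big((1+\nu)t_W(j)+2\xi_W\big)\big((1+\nu)t_X(j)+2\xi_X\big)}.$$

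*Proof.* Let $\Pi_0$ project onto the span of the approximations with $i\le j$, and put $\Pi_1=\Pi-\Pi_0$. Since $Y(\Pi)-Y(\Pi_1)$ has rank at most $2j$, the singular values of $Y(\Pi)$ after the first $2j$ sum to at most $\|Y(\Pi_1)\|_*$. For the first $2j$, use $Y(\Pi)=Y(I)-Y(\Pi^\perp)$. This gives

$$\|Y(\Pi)\|_*\le\sum_{i\le2j}s_i+\|Y(\Pi^\perp)\|_{(2j)}+\|Y(\Pi_1)\|_*.\tag{8}$$

For $i\le j$ we have $\|\Pi_0^\perp u_i\|\le\|u_i-\tilde u_i\|$. Hence $\operatorname{tr}(\Pi_0^\perp M_W)\le t_W(j)+\xi_W$, and likewise for $M_X$. Since $\Pi_1+\Pi^\perp=\Pi_0^\perp$, inequalities (3) and (2) give

$$\|Y(\Pi_1)\|_*+\sqrt{\operatorname{tr}(\Pi^\perp M_W)\operatorname{tr}(\Pi^\perp M_X)}\le\sqrt{(t_W(j)+\xi_W)(t_X(j)+\xi_X)}.\tag{9}$$

Splitting $M_W$ after its first $H$ eigenvalues shows that

$$\|\Pi^\perp M_W\Pi^\perp\|_{(2j)}\le\xi_W+2j\lambda_{H+1}(M_W)\le\xi_W+\nu t_W(j).$$

The same holds for $M_X$, so (3) gives

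$$\|Y(\Pi^\perp)\|_{(2j)}\le\sqrt{(\nu t_W(j)+\xi_W)(\nu t_X(j)+\xi_X)}.\tag{10}$$

Insert (8) into the definition of $G(\Pi)$, and add (9) and (10) using (2). □

**Lemma B.6 (Integer matrices).** *Let $Z\in\mathbb Z^{d\times m}$ and $\beta=\sum_{a,i}\log(2+|Z_{ai}|)$. Both $Z$ and $Z^\top$ can be applied with $O(d+\beta/\log d)$ gates.*

*Proof.* Fix a prefix-free binary code for the integers in which $z$ has length $O(\log(2+|z|))$. Put $w=\lfloor\frac12\log_2d\rfloor$.

Scan each row from left to right and cut it into segments. Each segment is either a maximal run of entries with total code length at most $w$, or one entry with a longer codeword. Any two consecutive segments have total length above $w$. There are therefore $O(d+\beta/w)$ segments in all.

For each starting column, at most $2^{w+1}\le2\sqrt d$ integer sequences have total code length at most $w$. Compute the corresponding linear forms of the input. Each takes one gate, by extending a shorter form, so the table costs at most $2m\sqrt d$ gates. This is $O(\beta/\log d)$, because $\beta\ge dm\log2$. Assembling the outputs then takes at most one gate per segment.

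Reversing the wires turns a circuit with $n$ gates for $Z$ into one with $O(n+d+m)$ gates for $Z^\top$. This is the transposition principle (Bürgisser et al., 1997, Chapter 13). □

**Proof of Theorem 2.** Choose $\nu=1/n$, with $n$ an integer depending only on $\varepsilon$, such that $(1+8\nu)^2\le1+\varepsilon$.

The intervals $(j,2j]$ for $j=k,2k,\dots,2^{n-1}k$ are disjoint. One of them therefore satisfies

$$\sum_{j<i\le2j}s_i\le\nu\operatorname{tr}S\le\nu\,\mathcal E_0(k).$$

Fix this $j$, and let $H=(1+2n)j=O_\varepsilon(k)$.

*(a) Exact eigenvectors.* Lemma B.5 with $\xi_W=\xi_X=0$ gives

$$G(\Pi)\le F_j+\nu\operatorname{tr}S+\nu\sqrt{t_W(j)\,t_X(j)}\le(1+2\nu)\,\mathcal E_0(k).$$

The matrix $Z$ has $2\min(H,d)$ columns, so (1) costs $O_\varepsilon(dk)$ gates. Lemma B.4 gives the claimed error.

*(b) Rounding.* Let $\zeta=\nu\sqrt{k/H}\le1$, $\theta=\theta_W(k)>0$ and $\lambda_i=\lambda_i(M_W)$. Treat each $i\le\min(H,d)$ as follows.

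- If $1+\lambda_i/\theta\ge d$, keep $u_i$ exactly. There are at most $k/\log d$ such indices.
- Otherwise, round the entries of $u_i$ to the nearest multiples of $h_i=\zeta/\sqrt{d(1+\lambda_i/\theta)}$. Write the result as $\tilde u_i=h_iz_i$, with $z_i\in\mathbb Z^d$.

A rounded vector satisfies $\lambda_i\|u_i-\tilde u_i\|^2\le\lambda_idh_i^2\le\zeta^2\theta$. Thus $\xi_W\le H\zeta^2\theta=\nu^2\omega_W(k)$. Do the same for $M_X$. Let the columns of $Z$ be the exact vectors and the integer vectors from both moments.

*Error.* Lemma A.1 gives $t_W(j)\le3\omega_W(k)$ and $t_X(j)\le3\omega_X(k)$. The product under the square root in Lemma B.5 is therefore at most

$$(1+\nu)^2t_W(j)\,t_X(j)+28\nu^2\omega_W(k)\,\omega_X(k).$$

Consequently,

$$G(\Pi)\le(1+2\nu)\,\mathcal E_0(k)+6\nu\sqrt{\omega_W(k)\,\omega_X(k)}\le(1+8\nu)\,\mathcal E(k),$$

and Lemma B.4 gives the claimed error.

*Cost.* Rounding a number to the nearest integer at most doubles its absolute value, so $\|z_i\|\le2/h_i$. By concavity,

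$$\sum_{a=1}^d\log(2+|(z_i)_a|)\le d\log\Big(2+\frac{\|z_i\|}{\sqrt d}\Big)\le d\log\frac4\zeta+\frac d2\log(1+\lambda_i/\theta).$$

For each moment, the terms $\log(1+\lambda_i/\theta)$ over the rounded indices sum to at most $k$. The integer columns of $Z$ thus have

$$\beta\le2dH\log(4/\zeta)+dk=O_\varepsilon(dk).$$

By Lemma B.6, applying them and their transpose costs $O_\varepsilon(d+dk/\log d)$ gates. The exact columns cost $O(dk/\log d)$, the matrix $C$ costs $O(H^2)$, and the scalar and rotations cost $O(d)$. The total is $O_\varepsilon(d+dk/\log d+k^2)$. □
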